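# The Optimal First-Order Delay of DAS-CUSUM with Consistent Estimation of Gaussian Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector that follows changes in both mean and variance is easier to tune if it responds equally to a change and to its reversal. The Data-Adaptive Symmetric CUSUM (DAS-CUSUM) of Ahad, Davenport and Xie does this by letting the symmetric Kullback–Leibler divergence $J$ drive its statistic. We determine how fast this procedure can be for independent Gaussian data of any fixed dimension, with a known pre-change law and a single change, as the average run length $\gamma$ grows. Over all windows, drift terms, thresholds, and estimators that are $L^1$-consistent in the natural parameter, the smallest expected delay is $(1+o(1))\log\gamma/\psi(J)$, where $\psi(J)=(u-1+e^{-u})/2$ and $\cosh u=1+J$. We also find the optimal first-order delay for each window budget proportional to $\log\gamma$, and construct an estimator that attains it. The loss relative to CUSUM is unbounded over mean shifts. The original sample-moment estimator can be retuned to come within a factor of two of the optimum. In one dimension, its originally recommended window gives a delay of at least $\exp(c(\log\gamma)^{1/3})$, so the original delay formula is not asymptotically valid.

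## 1 Introduction

Suppose that observations $x_1,x_2,\ldots$ arrive one at a time and that their distribution switches from $\theta_0$ to $\theta_1$ at an unknown instant $n_c$. A sequential detector should have a small expected detection delay (EDD), while keeping its average run length (ARL) to a false alarm above a target $\gamma$. When both distributions are known, CUSUM [10] is optimal [8, 9], and its delay is asymptotically $\log\gamma/D_{\rm KL}(\theta_1,\theta_0)$.

When the variance changes, this delay depends on the direction of the change. Ahad, Davenport and Xie [1] proposed DAS-CUSUM to remove the dependence. Their procedure estimates $\theta_1$ from a window of $w$ future samples and recenters the log-likelihood ratio. After the change, the statistic grows at rate $J-v$, where $J$ is the sum of the two KL divergences and $v$ is a drift term.

The procedure has four free components: the window, the drift term, the threshold and the estimator. We optimize all four, to first order as $\gamma\to\infty$, for a single change in independent Gaussian data with known $\theta_0$. We require the estimator to be consistent in the $L^1$ sense of Section 3, which ensures that the growth rate really is $J-v$.

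- **Lower bound.** No such design has first-order delay below $\log\gamma/\psi(J)$. The function $\psi$ does not depend on the dimension and grows only like $\frac12\log J$.
- **Matching construction.** A new estimator attains this bound. It also attains the best first-order delay under each constraint $w\le\omega\log\gamma$. With windows of length $o(\log\gamma)$, no consistent design has delay $O(\log\gamma)$.
- **The original estimator.** With a growing window, the sample mean and covariance never attain the bound, but an explicit tuning comes within a factor of two. In one dimension, for any $w\ge4$, their delay is at least a constant times $\gamma^{2/(w-1)}$. This disproves the asymptotic delay formula of [1].

Section 2 reviews earlier work and Section 3 states the problem. Section 4 describes the new estimator. Section 5 presents the results and sketches the main proof, and Section 6 evaluates the constants on examples. Complete proofs are in the Appendix.

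## 2 Related work

Lorden [8] proved that every procedure with ARL at least $\gamma$ has worst-case delay at least $(1-o(1))\log\gamma/D_{\rm KL}(\theta_1,\theta_0)$. This bound can be attained without knowing $\theta_1$, for example by window-limited generalized likelihood ratio rules [6]. The window-limited CUSUM [13] attains it recursively, under regularity conditions, with a consistent estimator and any window satisfying $w\to\infty$ and $w=o(\log\gamma)$. Halme, Poor and Koivunen [4] improve the remainder term by mixing predictors over several windows. The increments in [4, 13] are log-likelihood ratios, so their exponentials have mean one before the change. DAS-CUSUM lacks this property, and those analyses do not apply to it.

The recentered increment goes back to the divergence test of Basseville and Benveniste [2], and a drift term appears in [3]. Symmetrized divergences between adjacent windows are used in [7]. The only relation between EDD and ARL that we know for the windowed, recentered statistic is that of [1]. We discuss it in Section 5.2, referring throughout to the arXiv version.

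Several of our tools are known. The lower bound uses the change-of-measure argument familiar from [6]. Lemma 3.1(a) is equivalent to the sharp comparison of forward and reverse Gaussian KL divergences by Zhang et al. [14]; we include a short proof. We also use the plug-in likelihood ratio identity of Robbins and Siegmund [11] in reversed time, Hoeffding's splitting of dependent sums [5], and the erosion and opening operations of mathematical morphology [12].

## 3 Problem statement

The observations are independent Gaussian vectors in $\mathbb R^d$, with parameter $\theta=(\mu,\Sigma)$, $\Sigma$ positive definite, and density $f_\theta$. Since $\theta_0$ is known, an affine transformation lets us take $\theta_0=(0,\mathrm{Id})$. Under $\mathbb P_\theta$ all observations have law $\theta$. Write
$$I(\theta)=D_{\rm KL}(\theta,\theta_0),\qquad K(\theta)=D_{\rm KL}(\theta_0,\theta),\qquad J(\theta)=I(\theta)+K(\theta).$$
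Throughout, $\theta_1\ne\theta_0$ is fixed, $J=J(\theta_1)$ and $L=\log\gamma$.

Let $\hat\theta_t$ be an estimate computed from $x_{t+1},\ldots,x_{t+w}$. For a drift term $v\ge0$ and a threshold $b>0$, DAS-CUSUM is the recursion
$$S_t=S_{t-1}^++s_t,\qquad s_t=\xi_t-v,\qquad \xi_t=\log\frac{f_{\hat\theta_t}(x_t)}{f_{\theta_0}(x_t)}+K(\hat\theta_t),\tag{1}$$
with $S_0=0$. Equivalently, $S_t=\max_{0\le r<t}\sum_{i=r+1}^ts_i$. Counting the look-ahead, the alarm time is $T=w+\inf\{t:S_t>b\}$.

We set $\mathrm{ARL}=\mathbb E_{\theta_0}T$ and $\mathrm{EDD}=\mathbb E_{\theta_1}T$. Lorden's worst-case delay is
$$\mathrm{WADD}=\sup_{n_c}\ \operatorname{ess\,sup}\ \mathbb E\big[(T-n_c+1)^+\mid x_1,\ldots,x_{n_c-1}\big]\ \ge\ \mathrm{EDD}.$$
Our lower bounds hold for EDD and our upper bounds hold for WADD.

Define the centered sufficient statistic, the natural parameter and the mean parameter by
$$\phi(x)=(x,\ xx^\top-\mathrm{Id}),\qquad \eta(\theta)=\big(\Sigma^{-1}\mu,\ \tfrac12(\mathrm{Id}-\Sigma^{-1})\big),\qquad m(\theta)=\mathbb E_\theta\phi(x).$$
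With the entrywise inner product, $\log(f_\theta/f_{\theta_0})=\eta(\theta)\cdot\phi-K(\theta)$. Therefore
$$\xi_t=\eta(\hat\theta_t)\cdot\phi(x_t),\qquad \eta(\theta)\cdot m(\theta)=J(\theta).\tag{2}$$

A *design* specifies $w,v,b$ and the estimators $\hat\theta_t$ for each large $\gamma$, in such a way that $\mathrm{ARL}\ge\gamma$. The estimator may be any measurable function of its window and may vary with $t$. The design is *consistent* if, for every Gaussian $\theta$,
$$\sup_t\ \mathbb E_\theta\big|\eta(\hat\theta_t)-\eta(\theta)\big|\to0\qquad\text{as }\gamma\to\infty.\tag{3}$$
By (2), this gives the symmetry property $\mathbb E_\theta s_t=J(\theta)-v+o(1)$.

The *original estimator* is the sample mean and covariance of the window, with divisor $w$. It satisfies (3) whenever $w\to\infty$. Indeed, its natural parameter converges in probability and, by the inverse Wishart moment formulas, is bounded in $L^2$ for large $w$.

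### 3.1 The least informative change of a given size

For $A\ge0$ let $u=\operatorname{arccosh}(1+A)$, and define
$$\psi(A)=\frac{u-1+e^{-u}}2,\qquad F(A)=\frac A{\psi(A)},\qquad \theta^A=\big(0,\operatorname{diag}(e^{-u},1,\ldots,1)\big),$$
with $F(0)=2$. We have $\psi(A)\sim A/2$ as $A\to0$, and $\psi(A)=\frac12\log(2A)-\frac12+o(1)$ as $A\to\infty$.

**Lemma 3.1.**

*(a) Every Gaussian $\theta$ satisfies $I(\theta)\ge\psi(J(\theta))$. Moreover, $J(\theta^A)=A$ and $I(\theta^A)=\psi(A)$.*

*(b) The function $\psi$ is concave, with $\psi'(A)=1/(1+e^u)$. The function $F$ is increasing and strictly concave, with*
$$F'(A)=\frac{u/2-\tanh(u/2)}{\psi(A)^2}.$$

Thus, among all changes with the same symmetric divergence, a variance decrease in one direction carries the least information. It is the one that pre-change data imitate most easily.

## 4 DAS-CUSUM with a tempered estimate

### 4.1 Post-change estimation

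We keep the recursion (1) and replace only the estimator. The new estimate reports a large change only if every part of the window supports one.

Divide time into consecutive blocks of length $\ell$, and let $\tilde\theta_j$ be the sample mean and covariance of block $j$. For $t$ in block $j$, look at the next $N$ blocks and set
$$a_j=\min_{j<r\le j+N}J(\tilde\theta_r),\qquad \lambda_j=\frac{a_j}{J(\tilde\theta_{j+1})}\in[0,1],\qquad \eta(\hat\theta_t)=\lambda_j\,\eta(\tilde\theta_{j+1}).\tag{4}$$
The denominator is positive almost surely. The estimate is the Gaussian density proportional to $f_{\tilde\theta_{j+1}}^{\lambda_j}f_{\theta_0}^{1-\lambda_j}$. It depends only on $x_{t+1},\ldots,x_{t+w}$, where $w=(N+1)\ell$.

### 4.2 Practical implementation

**Algorithm 1.** *Inputs:* pre-change law $\theta_0$, target ARL $\gamma$, window budget $\omega>0$.

1. Set $\ell=\lceil L^{2/3}\rceil$, $N=\lfloor\omega L/\ell\rfloor-1$, $w=(N+1)\ell$ and $L'=L+L^{3/4}$.
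2. Set $b=\max_{A\ge0}\{L'F(A)-(N-2)\ell A\}$ and $v=b/\ell^2$.
3. Standardize the data by $\theta_0$ and run (1) with the estimate (4).

We take $\gamma$ large enough that $N\ge3$ and $\ell>d$. A sliding minimum can be maintained with a queue, so the amortized work per sample is constant for fixed $d$. The lower-order terms are chosen for the proof and are not optimized for moderate $\gamma$.

## 5 Theoretical results: EDD versus ARL

For $\omega>0$ define
$$B(\omega)=\max_{A\ge0}\{F(A)-\omega A\},\qquad \omega^*(J)=F'(J),$$
and
$$\Delta(\omega,J)=\sup_{A\ge J}\frac{F(A)-\omega(A-J)}J=\begin{cases}\omega+B(\omega)/J,&\omega\le\omega^*(J),\\[2pt] 1/\psi(J),&\omega\ge\omega^*(J).\end{cases}\tag{5}$$
The second equality follows from the concavity of $F$.

**Theorem 5.1.** *Consider the Gaussian model of Section 3, with $d$ fixed and $\gamma\to\infty$.*

*(a) Every consistent design, even one tuned with knowledge of $\theta_1$, satisfies*
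$$\mathrm{EDD}\ge(1-o(1))\frac{\log\gamma}{\psi(J)}.$$
*If also $\limsup w/\log\gamma\le\omega$, then $\mathrm{EDD}\ge(\Delta(\omega,J)-o(1))\log\gamma$.*

*(b) For each $\omega>0$, Algorithm 1 is consistent, has $w\le\omega\log\gamma$, and has $\mathrm{ARL}\ge\gamma$ for all large $\gamma$. For every fixed $\theta_1\neq\theta_0$, both its EDD and its WADD equal*
$$\Big(\omega+\frac{B(\omega)}J+o(1)\Big)\log\gamma.$$

*Hence $\Delta(\omega,J)$ is the optimal delay coefficient among consistent designs with window budget $\omega$. Algorithm 1 attains it when run with budget $\min\{\omega,\omega^*(J)\}$.*

As in [1], a user may specify the smallest symmetric divergence $s'$ of interest. Substituting $\omega=\omega^*(s')$ and $B(\omega)=F(s')-s'F'(s')$ gives the following tuning.

**Corollary 5.1.** *Let $s'>0$ and $\cosh u=1+s'$. Algorithm 1 with $\omega=\omega^*(s')$ has*
$$w\sim\frac{u/2-\tanh(u/2)}{\psi(s')^2}\log\gamma,\qquad b\sim\frac{s'^2}{(1+e^u)\psi(s')^2}\log\gamma,\qquad v\to0.$$
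*Its WADD is at most $(1+o(1))\log\gamma/\psi(s')$ for every fixed $\theta_1$ with $J\ge s'$.*

By Lorden's bound at $\theta_1=\theta^{s'}$, no procedure of any kind has a smaller first-order WADD guarantee over this set of changes.

**Corollary 5.2.** *A consistent design with $w=o(\log\gamma)$ has $\mathrm{EDD}/\log\gamma\to\infty$ for every $\theta_1\ne\theta_0$.*

To see this, choose $A$ in (5) with $\psi(A)=1/\omega-1/2$. This gives $\Delta(\omega,J)\ge(1-o(1))\,\omega^2e^{2/\omega}/(4J)$ as $\omega\to0$.

**Remark 5.1.** The bound $\log\gamma/\psi(J)$ uses (3) only at $\theta_1$, at $\theta^J$, and near $\theta_0$. Placing a fixed floor under the estimated variance therefore does not evade it, unless the floor distorts changes of size $J$.

The next result concerns the estimator used in [1].

**Theorem 5.2.** *In the same model, let DAS-CUSUM use the original estimator.*

*(a) Fix $A>0$ and take*
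$$w=\Big\lceil\frac{L+L^{2/3}}{\psi(A)}\Big\rceil,\qquad b=wA,\qquad v=\frac A{\lceil\sqrt L\rceil}.$$
*Then $\mathrm{ARL}\ge\gamma$ for all large $\gamma$, and EDD and WADD both equal $(1+A/J+o(1))\log\gamma/\psi(A)$.*

*(b) Every design with $w\to\infty$ satisfies $\liminf\mathrm{EDD}/\log\gamma>1/\psi(J)$.*

*(c) Let $d=1$. There is $c(\theta_1)>0$ such that, for all $w\ge4$, $v\ge0$ and $b>0$,*
$$\mathrm{ARL}\le12(w+1)\big(1+3(b+v)\big)^{(w-1)/2},\qquad \mathrm{EDD}\ge c(\theta_1)\,\mathrm{ARL}^{2/(w-1)}.$$

**Remark 5.2.** Taking $A=J$ in (a) gives twice the optimal delay. The ratio to the optimum tends to one as $J\to0$ if $A=\sqrt J$, and as $J\to\infty$ if $A=J/\log J$. We do not determine the exact best constant for the original estimator at a fixed $J$.

### 5.1 Comparison to CUSUM results

The best consistent DAS-CUSUM is slower than CUSUM by the factor $I(\theta_1)/\psi(J)\ge1$. The factor is one at $\theta_1=\theta^J$. In effect, the procedure equalizes delays by making every change of size $J$ as slow as the hardest one.

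For a pure mean shift, $I(\theta_1)=|\mu|^2/2$ and $J=|\mu|^2$, so the factor grows like $|\mu|^2/(2\log|\mu|)$. CUSUM is already symmetric for such changes. The loss therefore comes from measuring their size by $J$, which also has to serve for variance decreases.

The window requirements differ as well. The windows $w=o(\log\gamma)$ that make the window-limited CUSUM optimal [13] are the ones that Corollary 5.2 rules out.

### 5.2 Comparison to the original analysis

For $d=1$, the formula of [1] is
$$\mathrm{EDD}=\frac{\log\gamma+o(1)}{\delta_0J+\log(1-\delta_0^2/w)}+w.$$
With the recommended $\delta_0$, the denominator is $q-1-\log\frac{q+1}2$, where $q=\sqrt{1+wJ^2}$. This is asymptotic to $J\sqrt w$. The recommended window is thus $w^*\sim(L/(2J))^{2/3}$, and the predicted delay is asymptotic to $3w^*$. For that window, Theorem 5.2(c) shows that any drift term and threshold with $\mathrm{ARL}\ge\gamma$ give
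$$\mathrm{EDD}\ge\exp\Big\{(2-o(1))(2J)^{2/3}(\log\gamma)^{1/3}\Big\}.$$

The derivation in [1] rests on the equation $\mathbb E_{\theta_0}e^{\delta_0s_t}=1$. This expectation is infinite for every $\delta_0>0$ and every finite $w\ge2$, because $s_t$ has a polynomial upper tail; see (13) in the Appendix. Our statements concern large $\gamma$ and do not dispute the experiments reported in [1].

### 5.3 Sketch of the proof

Ignore $v$ for the moment. After a change of size $J$, the alarm comes after about $w+b/J$ samples. Pre-change data cause a false alarm if they imitate $\theta^A$ for $w+b/A$ samples. This has probability about $\exp\{-(w+b/A)\psi(A)\}$, so the ARL constraint forces
$$b\ge LF(A)-wA\qquad\text{for every }A,$$
up to $o(L)$. This gives the lower bound, once we exclude designs that detect by fluctuation instead of drift.

For the upper bound, we must show that no other data pattern causes false alarms more easily. This fails for the original estimator. The last few samples of the pattern enter only a few windows, so it is cheaper to let them behave normally. For the estimate (4), we prove a deterministic inequality (Lemma D.1). It says that a stretch of data with total KL cost $x$ raises the statistic by at most $\max_A\{xF(A)-(w-3\ell)A\}$. A stretch of the relevant length has cost above $L'$ with probability below $1/(2\gamma)$, and the two bounds meet.

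## 6 Numerical examples

The table lists coefficients of $\log\gamma$. They are evaluations of the formulas, not simulations. The second argument of $\mathcal N$ is the variance.

| Change | $J$ | CUSUM | CUSUM, reversed change | Best consistent DAS-CUSUM | Window $\omega^*(J)$ |
|---|---|---|---|---|---|
| $\mathcal N(0,1)\to\mathcal N(0,1/4)$ | 1.125 | 3.14 | 1.24 | 3.14 | 0.92 |
| $\mathcal N(1,1)\to\mathcal N(2,2)$ | 1 | 1.53 | 2.89 | 3.42 | 0.95 |
| $\mathcal N(0,1)\to\mathcal N(3,1)$ | 9 | 0.222 | 0.222 | 0.979 | 0.57 |
| $\mathcal N(1,1)\to\mathcal N(10,3)$ | 54.7 | 0.024 | 0.073 | 0.537 | 0.40 |

The second and fourth pairs appear in [1]. For the fourth, every consistent DAS-CUSUM is asymptotically more than seven times slower than CUSUM is in its slower direction.

## 7 Conclusion

For a single Gaussian change from a known law, we have found the optimal first-order delay of DAS-CUSUM over consistent estimators, for every window budget proportional to $\log\gamma$. The answer is set by spurious variance decreases, which are large in symmetric divergence but comparatively likely to occur by chance. A tempered block estimate attains the optimum without altering the recursion. The exact constant for the original estimator remains open; it lies above the optimum and at most at twice the optimum.

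## Appendix

### A: Proof of Lemma 3.1

**Part (b).** Put $\rho=e^{-u}$, so that $A=(1-\rho)^2/(2\rho)$ and $d\psi/du=(1-\rho)/2$. Then $\psi'(A)=\rho/(1+\rho)$, which is positive and decreasing in $A$. Also
$$\psi-A\psi'=H:=u/2-\tanh(u/2),$$
so $F'=H/\psi^2>0$.

We use the monotone form of l'Hôpital's rule: if $f(0)=g(0)=0$, $g'>0$ on $(0,\infty)$, and $f'/g'$ is strictly decreasing, then so is $f/g$. With $P=(1-\rho)/(1+\rho)^2$,
$$\frac{dH/du}{d(\psi^2)/du}=\frac P{2\psi},\qquad \frac{dP/du}{d\psi/du}=\frac{2\rho(3-\rho)}{(1+\rho)^3(1-\rho)}.$$
The logarithmic derivative of the last expression with respect to $\rho\in(0,1)$ is
$$\frac1\rho+\frac1{1-\rho}-\frac1{3-\rho}-\frac3{1+\rho}\ge4-\frac12-3>0.$$
So that expression is strictly decreasing in $u$. Two applications of the rule show that $F'$ is strictly decreasing.

**Part (a).** First let $d=1$ and $\theta=(\mu,\rho)$, where $\rho$ now denotes the variance. Then
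$$2I=\rho-1-\log\rho+\mu^2,\qquad 2J(\theta)=\rho+\rho^{-1}-2+\mu^2(1+\rho^{-1}).$$
These formulas give the stated values at $\theta^A$. On the level set $I=\psi(A)$ we have $\mu^2=2\psi(A)-(\rho-1-\log\rho)$, and $\rho$ ranges over an interval with left endpoint $e^{-u}$. Along this set,
$$\frac{d(2J(\theta))}{d\rho}=(1-\rho^{-2})-(1-\rho^{-1})(1+\rho^{-1})-\frac{\mu^2}{\rho^2}=-\frac{\mu^2}{\rho^2}\le0.$$
Hence $J(\theta)\le A$, as required.

For general $d$, rotate the coordinates so that $\Sigma$ is diagonal. Both divergences are then sums over coordinates. The claim follows because $\psi$ is concave with $\psi(0)=0$, and hence subadditive. ∎

### B: Auxiliary results

For a given $n$, let $E_r=\{\sum_{t=r+1}^{r+n}s_t>b\}$.

**Lemma B.1.** *If $\mathbb P_\theta(E_r)\ge p$ for all $r\ge0$, then $\mathbb E_\theta T\le(n+w)/p$. The same bound holds for the WADD of a change to $\theta$.*

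*Proof.* The event $E_r$ depends only on $x_{r+1},\ldots,x_{r+n+w}$ and implies $T\le r+n+w$. The events with $r=n_c-1+i(n+w)$, $i\ge0$, are independent of each other and of the data before $n_c$. The expected number of trials up to the first success is at most $1/p$. ∎

**Lemma B.2.** *Fix $\theta$. Let $Q$ be the product law under which $k$ specified samples have law $\theta$ and the others have law $\theta_0$. If $Q(E)\ge1/2$, then*
$$\mathbb P_{\theta_0}(E)\ge\tfrac14\exp\{-kI(\theta)-2\sigma_\theta\sqrt k\},\qquad \sigma_\theta^2=\operatorname{Var}_\theta\log(f_\theta/f_{\theta_0}).\tag{6}$$
*In particular, consider a design and integers $n,k$ with $k\le n+w=O(L)$. Suppose each $E_r$ has probability at least $1/2$ when the specified samples are $x_{r+1},\ldots,x_{r+k}$. Then*
$$L\le kI(\theta)+o(L).\tag{7}$$

*Proof.* By Chebyshev's inequality, $\log(dQ/d\mathbb P_{\theta_0})\le kI(\theta)+2\sigma_\theta\sqrt k$ with $Q$-probability at least $3/4$. Intersecting this event with $E$ and changing measure gives (6). Lemma B.1 and $\mathrm{ARL}\ge\gamma$ then give (7). ∎

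**Lemma B.3.** *Assume (3). For fixed $\theta$ and $C$, under $\mathbb P_\theta$,*
$$\max_{k\le CL}\Big|\sum_{t=r+1}^{r+k}\xi_t-kJ(\theta)\Big|=o_P(L),\tag{8}$$
*with probability bounds uniform in $r$. If in addition $w/L\to\bar\omega<\infty$, $b/L\to\beta\in(0,\infty]$ and $v\to\bar v<J$, then $\mathrm{EDD}/L$ and $\mathrm{WADD}/L$ both tend to $\bar\omega+\tau$, where $\tau=\beta/(J-\bar v)$.*

*Proof.* Since $x_t$ and $\hat\theta_t$ are independent, (2) and (3) give
$$\mathbb E_\theta\sum_{r<t\le r+CL}|\xi_t-\eta(\theta)\cdot\phi(x_t)|=o(L).$$
The variables $\eta(\theta)\cdot\phi(x_t)$ are i.i.d. with mean $J(\theta)$ and finite variance. Markov's and Kolmogorov's inequalities yield (8).

Let $0<\tau'<\tau$. By (8), under $\theta_1$ we have $\max_{t\le\tau'L}S_t\le\tau'L(J-v)+o_P(L)$. This is below $b$ with probability tending to one, so $\liminf\mathrm{EDD}/L\ge\bar\omega+\tau$.

If $\tau<\tau'<\infty$ and $n=\lceil\tau'L\rceil$, then (8) gives $\inf_r\mathbb P_{\theta_1}(E_r)\to1$. Lemma B.1 then gives $\limsup\mathrm{WADD}/L\le\bar\omega+\tau'$. ∎

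**Lemma B.4.** *Let $n_0$ be an integer with $n_0v\ge b$. Suppose that, for every $r\ge0$,*
$$\mathbb P_{\theta_0}\Big(\max_{1\le k\le n_0}\sum_{t=r+1}^{r+k}\xi_t>b\Big)\le\frac1{2\gamma}.\tag{9}$$
*Then $\mathrm{ARL}\ge\gamma$.*

*Proof.* If $S_t>b$, take the largest $r<t$ with $\sum_{i=r+1}^ts_i>b$. By maximality, every initial part of this sum is positive. If $t-r\le n_0$, the event in (9) occurs with $k=t-r$. Otherwise $\sum_{i=r+1}^{r+n_0}\xi_i>n_0v\ge b$, and it occurs with $k=n_0$. A union bound gives $\mathbb P_{\theta_0}(T-w\le n)\le n/(2\gamma)$. Hence $\mathrm{ARL}\ge\sum_{n\ge0}(1-n/(2\gamma))^+\ge\gamma$. ∎

**Lemma B.5.** *There is $\kappa=\kappa(d)$ such that the sample mean and covariance $\tilde\theta$ of $n\ge d+1$ observations satisfy*
$$\mathbb E_\theta\exp\{(n-d-1)D_{\rm KL}(\tilde\theta,\theta)\}\le n^\kappa.$$

*Proof.* By affine invariance, take $\theta=\theta_0$. The Bartlett decomposition of the Wishart matrix $n\tilde\Sigma$ gives
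$$2nI(\tilde\theta)=U+\sum_{i=1}^d\big(V_i-n-n\log(V_i/n)\big),$$
where $U\sim\chi^2_{d(d+1)/2}$ and $V_i\sim\chi^2_{n-i}$ are independent. Multiply by $(n-d-1)/(2n)$, exponentiate and take expectations. The variable $U$ contributes the factor $(n/(d+1))^{d(d+1)/4}$. By a gamma integral, the $i$th summand contributes
$$\Big(\frac n{2e}\Big)^{(n-d-1)/2}\Big(\frac n{d+1}\Big)^{(d+1-i)/2}\frac{\Gamma((d+1-i)/2)}{\Gamma((n-i)/2)}.$$
This is finite, and it is $O(\sqrt n)$ by Stirling's formula. ∎

### C: Proof of Theorem 5.1(a)

Let $D=\liminf\mathrm{EDD}/L$, which we may assume finite. Pass to a subsequence along which $\mathrm{EDD}/L\to D$ and each of $w/L$, $b/L$, $v$ and $(b+v)/L$ converges in $[0,\infty]$. Call the first three limits $\bar\omega$, $\beta$ and $\bar v$. Since $T>w$, we have $\bar\omega\le D$.

**Step 1: $(b+v)/L$ has a positive limit.** Suppose instead that $b+v=o(L)$. Fix $\varepsilon>0$ and let $\theta=(0,(1+\varepsilon)\mathrm{Id})$. Then $\eta(\theta)=(0,c\,\mathrm{Id})$ for some $c>0$. Let
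$$G_t=\{|\eta(\hat\theta_t)-\eta(\theta)|\le c/2\}.$$
By (3) and (6), $\mathbb P_{\theta_0}(G_t)\ge\exp\{-wI(\theta)-o(L)\}$, uniformly in $t$. On $G_t$, for some constant $C$,
$$\xi_t\ge c(|x_t|^2-d)-\tfrac c2|\phi(x_t)|\ge\tfrac c4|x_t|^2-C.$$
The event $|x_t|^2>4(b+v+C)/c$ is independent of $G_t$ and has probability $e^{-o(L)}$. Together the two events imply $s_t>b$. Lemma B.1 with $n=1$ now gives $1\le\bar\omega I(\theta)$, which is false for small $\varepsilon$.

**Step 2: $\bar v<J$.** Suppose instead that $(J-v)^+\to0$. Fix $C$. By (8), under $\theta_1$ and simultaneously for $0\le r<t\le CL$,
$$\sum_{i=r+1}^ts_i\le(t-r)(J-v)+o_P(L)\le-v+o_P(L).$$
By Step 1, the right side is below $b$ with probability tending to one. Thus $D\ge C$ for every $C$, a contradiction.

So $v$ is bounded, and Step 1 gives $\beta>0$. Lemma B.3 yields
$$D=\bar\omega+\tau,\qquad \tau=\frac\beta{J-\bar v}\in(0,\infty).$$

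**Step 3: false alarms from variance decreases.** Fix $A\ge J$ and $\varepsilon>0$, and take $n=\lceil(1+\varepsilon)\beta L/(A-\bar v)\rceil$. By (8), $\inf_r\mathbb P_{\theta^A}(E_r)\to1$. Apply (7) with $k=n+w$ and let $\varepsilon\to0$. This gives
$$\frac1{\psi(A)}\le\bar\omega+\tau\,\frac{J-\bar v}{A-\bar v}\le\bar\omega+\frac{\tau J}A,$$
where the second inequality uses $0\le\bar v<J\le A$. Rearranging,
$$D=\bar\omega+\tau\ge\frac{F(A)-\bar\omega(A-J)}J\qquad\text{for all }A\ge J.\tag{10}$$
The choice $A=J$ gives $D\ge1/\psi(J)$. If $\bar\omega\le\omega$, the supremum over $A$ gives $D\ge\Delta(\omega,J)$. ∎

### D: Proof of Theorem 5.1(b)

**Consistency and delay.** Fix $\theta$ and $\varepsilon>0$. By Lemma B.5, the $\mathbb P_\theta$-probability that one of $N$ given blocks has $D_{\rm KL}(\tilde\theta_r,\theta)>\varepsilon$ is at most $N\ell^\kappa e^{-(\ell-d-1)\varepsilon}$, which tends to zero. Hence $\lambda_j\to1$ in probability when $\theta\ne\theta_0$. For $t$ in block $j$,
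$$|\eta(\hat\theta_t)-\eta(\theta)|\le|\eta(\tilde\theta_{j+1})-\eta(\theta)|+(1-\lambda_j)|\eta(\theta)|.$$
Both terms tend to zero in $L^1$, and the second vanishes when $\theta=\theta_0$. Their laws do not depend on $j$, so (3) holds.

The function $B$ is finite and convex on $(0,\infty)$, hence continuous. Therefore $w/L\to\omega$, $b/L\to B(\omega)\ge2$ and $v\to0$. Lemma B.3 gives the stated delay. It remains to bound the ARL.

**Block costs.** Define the convex function
$$I^*(y)=\sup_\theta\{\eta(\theta)\cdot y-K(\theta)\}.$$
Since $\eta(\theta)\cdot m(\theta')-K(\theta)=I(\theta')-D_{\rm KL}(\theta',\theta)$, we have $I^*(m(\theta'))=I(\theta')$. The cost of block $j$ is
$$c_j=\max_G\ I^*\Big(\frac1\ell\sum_{t\in G}\phi(x_t)\Big),$$
where $G$ ranges over the at most $\ell^2$ nonempty intervals in that block. The average of $\phi$ over the whole block is $m(\tilde\theta_j)$, so $c_j\ge I(\tilde\theta_j)$.

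Under $\theta_0$ the costs are i.i.d. Moreover, $\ell^{-1}\sum_{t\in G}\phi(x_t)$ is the conditional expectation of $m(\tilde\theta_j)$ given the samples in $G$. Jensen's inequality and Lemma B.5 therefore give
$$\mathbb E_{\theta_0}e^{(\ell-d-1)c_j}\le\ell^{\kappa+2}.\tag{11}$$

**Lemma D.1.** *Suppose a time interval meets exactly $n$ blocks. Let $R$ be the total cost of these blocks and the $N$ blocks after them. Then, for the estimate (4), the sum of $\xi_t$ over the interval is at most*
$$\ell\max_{A\ge0}\{F(A)R-(N-2)A\}.$$

*Proof.* Number the blocks met $1,\ldots,n$, and put $A=\max_{j\le n}a_j$. For $r\ge1$ define
$$p_r=\max\{\psi(a_j):1\le j\le n,\ j<r\le j+N\},$$
with $p_r=0$ if the set is empty. By (4) and Lemma 3.1(a),
$$p_r\le\psi(J(\tilde\theta_r))\le I(\tilde\theta_r)\le c_r.$$
Let $P=\sum_rp_r\le R$ and $V=\sum_r(p_r-p_{r+1})^+$. The sequence $p_r$ reaches $\psi(A)$ and is eventually zero, so $V\ge\psi(A)$.

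We claim that
$$\sum_{j=1}^n\psi(a_j)+(N-1)V\le P.\tag{12}$$
For $y>0$, the set $\{r:p_r>y\}$ is the union of the intervals $\{j+1,\ldots,j+N\}$ over those $j\le n$ with $\psi(a_j)>y$. A maximal run of consecutive integers formed from $k$ of these intervals has at least $k+N-1$ elements. Each run has exactly one last element. Thus
$$\#\{j\le n:\psi(a_j)>y\}+(N-1)\,\#\{r:p_r>y\ge p_{r+1}\}\le\#\{r:p_r>y\}.$$
Integrating over $y$ proves (12).

Now let $G$ be the part of the time interval in block $j$. By (2), (4) and the definition of $I^*$,
$$\begin{aligned}\frac1\ell\sum_{t\in G}\xi_t&\le\lambda_j\big(c_j+K(\tilde\theta_{j+1})\big)=a_j+\lambda_j\big(c_j-I(\tilde\theta_{j+1})\big)\\&\le a_j+(c_j-p_{j+1})^+\\&\le a_j+(c_j-p_j)+(p_j-p_{j+1})^+.\end{aligned}$$
Since $F$ is increasing, $a_j\le F(A)\psi(a_j)$. Sum over $j$, and use $c_r\ge p_r$, $F(A)\ge1$ and (12):
$$\frac1\ell\sum_t\xi_t\le F(A)\Big(\sum_{j=1}^n\psi(a_j)+R-P+V\Big)\le F(A)\big(R-(N-2)V\big).$$
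Finally, $F(A)V\ge F(A)\psi(A)=A$. ∎

**The ARL.** Take $n_0=\ell^2$, so that $n_0v=b$. A stretch of $n_0$ times meets at most $\ell+1$ blocks. Let $R$ be the cost of these blocks and the next $N$. If $\ell R\le L'$, then by Lemma D.1 every partial sum of $\xi_t$ in the stretch is at most $b$. By (11) and Markov's inequality,
$$\mathbb P_{\theta_0}(\ell R>L')\le\ell^{(\kappa+2)(\ell+1+N)}e^{-L'(\ell-d-1)/\ell}=\exp\{-L-L^{3/4}+O(L^{2/3}\log L)\}.$$
This is below $1/(2\gamma)$ for large $\gamma$. Lemma B.4 gives $\mathrm{ARL}\ge\gamma$. ∎

### E: Proof of Theorem 5.2

**Part (a).** Put $y=\psi(A)$, $M=\lceil\sqrt L\rceil$ and $n_0=Mw$, so that $n_0v=b$. Write $\xi_t=Z_t+K(\hat\theta_t)$, where $Z_t$ is the log-likelihood ratio in (1). On a stretch $r<t\le r+n_0$, consider three events under $\theta_0$.

1. *Some initial sum of the $Z_t$ exceeds $wy$.* Integrating out $x_{r+1},x_{r+2},\ldots$ in that order shows that the exponential of each such sum has mean one. The probability is at most $n_0e^{-wy}$.
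2. *Some $I(\hat\theta_t)$ exceeds $y$.* By Lemma B.5, the probability is at most $n_0w^\kappa e^{-(w-d-1)y}$.
3. *The sum $\sum_tI(\hat\theta_t)$ exceeds $wy$.* Divided by $w$, this sum is the average, over residue classes modulo $w$, of sums of $M$ independent terms. By convexity of the exponential and Lemma B.5, the probability is at most $w^{\kappa M}e^{-(w-d-1)y}$.

The total probability is at most $\exp\{-L-L^{2/3}+O(\sqrt L\log L)\}$, which is below $1/(2\gamma)$ for large $\gamma$.

Outside these events, Lemma 3.1 gives $J(\hat\theta_t)\le A$, and then $J(\hat\theta_t)\le F(A)I(\hat\theta_t)$. Thus $K(\hat\theta_t)\le(F(A)-1)I(\hat\theta_t)$, and every initial sum of the $\xi_t$ is at most
$$wy+(F(A)-1)wy=wA=b.$$
Lemma B.4 gives the ARL bound, and Lemma B.3 gives the delay.

**Part (b).** The design is consistent, so by Theorem 5.1(a) we need only exclude $D=1/\psi(J)$. Suppose equality holds, and take the subsequence of Appendix C. Since $F$ is unbounded, (10) forces $\bar\omega>0$.

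Fix $0<\varepsilon<\min\{1,\tau,\bar\omega/2\}$, and set
$$A=J+\varepsilon^{3/2},\qquad n=\lceil\tau L\rceil,\qquad k=n+w-\lfloor\varepsilon L\rfloor.$$
Let $x_1,\ldots,x_k$ have law $\theta^A$ and the later samples have law $\theta_0$. For $t\le n$, the fraction of $\theta_0$-samples in the window of time $t$ is
$$\pi_t=\frac{(t-n+\lfloor\varepsilon L\rfloor)^+}w\le\frac{2\varepsilon}{\bar\omega}$$
for large $\gamma$. By Kolmogorov's inequality, $m(\hat\theta_t)=(1-\pi_t)m(\theta^A)+o_P(1)$, uniformly in $t\le n$.

The points $(1-\pi)m(\theta^A)$ with $\pi\in[0,1]$ and $A\in[J,J+1]$ form a compact set of Gaussian mean parameters. The map from $m$ to $\eta$ is Lipschitz on a neighborhood of this set. Hence
$$|\eta(\hat\theta_t)-\eta(\theta^A)|\le C\pi_t+o_P(1)$$
uniformly in $t\le n$, with $C$ independent of $\varepsilon$. At most $\varepsilon L$ of these $\pi_t$ are nonzero, and $x_1,\ldots,x_n$ all have law $\theta^A$. The law of large numbers gives, with $C'$ independent of $\varepsilon$,
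$$\frac1L\sum_{t=1}^ns_t\ge\tau(A-\bar v)-C'\varepsilon^2-o_P(1)=\beta+\tau\varepsilon^{3/2}-C'\varepsilon^2-o_P(1).$$
For small $\varepsilon$, the event $E_0$ therefore has probability tending to one. The estimator is time-invariant, so the same holds for every $E_r$ after a shift. Now (7) and $\psi'\le1$ give
$$1\le(\bar\omega+\tau-\varepsilon)\psi(A)\le\Big(\frac1{\psi(J)}-\varepsilon\Big)\big(\psi(J)+\varepsilon^{3/2}\big).$$
The right side is below one for small $\varepsilon$, a contradiction.

**Part (c).** For $d=1$,
$$\xi_t=\frac{\hat\mu_tx_t}{\hat\sigma_t^2}+\frac12\Big(\frac1{\hat\sigma_t^2}-1\Big)(1-x_t^2),$$
where $x_t$, $\hat\mu_t$ and $\hat\sigma_t^2$ are independent. Let $h>0$ and $z=1/(1+3h)$. If $|x_t|\le1/2$, $\hat\mu_tx_t\ge0$ and $\hat\sigma_t^2\le z$, then $\xi_t\ge9h/8>h$.

Under $\theta_0$, the first two conditions hold together with probability greater than $1/6$. Also $w\hat\sigma_t^2\sim\chi^2_{w-1}$. Rescaling its density, and using that its median is below $w$, gives
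$$\mathbb P(\chi^2_{w-1}\le wz)\ge z^{(w-1)/2}\,\mathbb P(\chi^2_{w-1}\le w)\ge\tfrac12z^{(w-1)/2}.$$
Thus, for all $w\ge2$ and $h>0$,
$$\mathbb P_{\theta_0}(\xi_t>h)\ge\tfrac1{12}(1+3h)^{-(w-1)/2}.\tag{13}$$
Take $h=b+v$. Lemma B.1 with $n=1$ gives the stated ARL bound. Since $12(w+1)\le4^{w-1}$ for $w\ge4$, it follows that
$$1+3h\ge\tfrac1{16}\,\mathrm{ARL}^{2/(w-1)}.\tag{14}$$

Under $\theta_1=(\mu_1,\sigma_1^2)$ we have $\mathbb E\hat\sigma_t^{-2}=w/((w-3)\sigma_1^2)\le4/\sigma_1^2$. Hence $\mathbb E_{\theta_1}|\xi_t|\le C$ for a constant $C$ depending only on $\theta_1$. A threshold crossing by time $n$ requires $\sum_{t\le n}|\xi_t|>h$. For $n=\lfloor h/(2C)\rfloor$, this has probability at most $1/2$ by Markov's inequality. Therefore
$$\mathrm{EDD}\ge w+\frac{n+1}2\ge1+\frac h{4C}.$$
Combining this with (14) completes the proof. ∎
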